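\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\Fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Am}{A_{-12}}

\title{Random geometric graphs with smooth kernels:\\ a short proof of the detection threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

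\begin{abstract}
Place $n$ independent uniform points on the unit sphere in $\reals^d$ and join each pair with
probability $K(\iprod{x_i}{x_j})$. Mao, Wu and Xu proved that if $K$ is fixed, smooth, bounded away
from $0$ and $1$, and has $K'(0)\ne0$, then $d=n^{3/4}$ is the critical dimension for telling this
graph from an Erd\H{o}s--R\'enyi graph of the same density.

We give a short, self-contained proof of their theorem that needs only three continuous derivatives
of $K$. The Kullback--Leibler divergence is controlled by how well one edge can be predicted from
all the others. One integration by parts on the sphere then gives an approximate linear equation for
the posterior mean of the Gram matrix, and this equation is a contraction once $d$ exceeds a large
multiple of $\sqrt n$. In that range the divergence is $O(n^3/d^4+n^2/d^3)$.
\end{abstract}

\tableofcontents

\section{Introduction}

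\subsection{Problem setup}

\paragraph{Random geometric graph}
Fix a kernel $K:[-1,1]\to[0,1]$ and let $x_1,\dots,x_n$ be independent uniform points on $S^{d-1}$.
Given these points, let the entries $A_{ij}=A_{ji}$, $i<j$, of the adjacency matrix $A$ be
independent Bernoulli variables with means $K(\iprod{x_i}{x_j})$. We write $P$ for the law of this
random geometric graph (RGG), and $Q$ for the law of the Erd\H{o}s--R\'enyi graph $G(n,p)$ with
$p=\E K(\iprod{x_1}{x_2})$.

\paragraph{Detection problem}
One observes $A$ and must decide whether it came from $P$ or from $Q$. A sequence $d_*$ is a
\emph{critical dimension} if, as $n\to\infty$, the total variation distance $\TV(P,Q)$ tends to one
for $d\ll d_*$ and to zero for $d\gg d_*$.

For step-function kernels of constant density, Bubeck, Ding, Eldan and R\'acz \cite{BDER16} found
$d_*=n^3$ and introduced the signed triangle count as a test. Sparser versions of that model are
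treated in \cite{BBN20,LMSY22,DMSWX26a,HMS26,DMSWX26b}. Smooth kernels were taken up by Liu and
R\'acz \cite{LR23}, with Gaussian latent points; in the present scaling their bounds correspond to
$n^{3/4}\le d_*\le n$. Mao, Wu and Xu \cite{MWX26} closed this gap on the sphere. Their main
theorem gives $d_*=n^{3/4}$ for every fixed $C^\infty$ kernel that is bounded away from $0$ and $1$
and has $K'(0)\neq0$. The hard part is to show that no test works for $n^{3/4}\ll d\lesssim n$.

This paper gives a new proof of that theorem. For a fixed $C^3$ kernel bounded away from $0$ and
$1$, we show the following.
\begin{itemize}
\item If $d$ is at least a large constant times $\sqrt n$, then
$\KL(P\|Q)=O(n^3/d^4+n^2/d^3)$. This is the substance of the paper, and its proof is
Section~\ref{sec:lower}.
\item If $K'(0)\ne0$ and $1\ll d\ll n^{3/4}$, then signed triangles detect the geometry. The test is
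the known one; Section~\ref{sec:triangles} analyzes it without spherical harmonics.
\end{itemize}
The first argument also shows, under the same condition on $d$, that the latent inner products
cannot be estimated with non-trivial accuracy.

\subsection{Notation}

Throughout, $n\ge3$ and $d\ge2$. Let $X$ be the $n\times n$ matrix with $X_{ij}=\iprod{x_i}{x_j}$
for $i\neq j$ and zero diagonal, and put $\xi=X_{12}$. We write $\Am$ for the collection of all edge
indicators other than $A_{12}$. Unless marked otherwise, expectations are taken under the RGG model,
and $\|Y\|_2=(\E Y^2)^{1/2}$. The Euclidean, operator and Frobenius norms are $|\cdot|$,
$\op{\cdot}$ and $\Fnorm{\cdot}$. Constants $C,C_0,\dots$, and those hidden in $\lesssim$ and
$O(\cdot)$, depend only on $K$.

For any unit vector $v$, the variable $\iprod{x_1}{v}$ has the law of $\xi$. This law is symmetric,
and $\E\xi^{2j}=(2j-1)!!/(d(d+2)\cdots(d+2j-2))\le(2j-1)!!\,d^{-j}$. In particular,
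\begin{equation}\label{eq:moments}
\E\xi^2=\frac1d,\qquad \|\xi^2\|_2\lesssim d^{-1},\qquad \|\xi^3\|_2\lesssim d^{-3/2},\qquad
\E e^{\lambda\xi}\le e^{\lambda^2/(2d)}\quad(\lambda\in\reals).
\end{equation}

\section{Main results}

\subsection{Fixed kernel}

The first statement is \cite[Theorem 1]{MWX26}, with $C^\infty$ relaxed to $C^3$.

\begin{theorem}\label{thm:main}
Let $K:[-1,1]\to[0,1]$ be a fixed $C^3$ function, bounded away from $0$ and $1$, with
$K'(0)\neq0$. Then $d_*=n^{3/4}$. More precisely, as $n\to\infty$:
\begin{enumerate}
\item[(a)] If $d\gg n^{3/4}$, then $\TV(P,Q)\to0$.
\item[(b)] If $2\le d\ll n^{3/4}$, then $\TV(P,Q)\to1$. If also $d\to\infty$, then thresholding the
signed triangle count gives a test whose two error probabilities tend to zero.
\end{enumerate}
\end{theorem}

The condition $d\to\infty$ is a standing assumption in \cite[Section 2.1]{MWX26}. The case $d=1$
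must be left out, since there $P=Q$ whenever $K(1)=K(-1)$. Part (a) follows from a
non-asymptotic bound in which $K'(0)$ may vanish.

\begin{theorem}\label{thm:kl}
Let $K:[-1,1]\to[0,1]$ be a $C^3$ function bounded away from $0$ and $1$. There is a constant
$C_0$ such that for $d\ge C_0\sqrt n$,
\[
\KL(P\|Q)\lesssim\frac{n^3}{d^4}+\frac{n^2}{d^3}.
\]
\end{theorem}

\subsection{Recovery of latent points}

The estimator $\hat X=0$ has mean squared error $\E\Fnorm{X}^2$. In the range of
Theorem~\ref{thm:kl}, the graph allows almost no improvement on it.

\begin{corollary}\label{cor:mmse}
Under the assumptions of Theorem~\ref{thm:kl}, including $d\ge C_0\sqrt n$, every estimator
$\hat X=\hat X(A)$ satisfies $\E\Fnorm{\hat X-X}^2\ge(1-C/d)\,\E\Fnorm{X}^2$.
\end{corollary}

This is the impossibility half of \cite[Theorem 5]{MWX26}, without the additional error term
$\sqrt{\log n}/n$ that appears there. We do not reprove the other results of that paper, such as
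its extensions to rescaled and sparse kernels.

\subsection{Discussions}

\paragraph{Earlier proofs}
The lower bound of \cite{MWX26} reveals one vertex at a time. This produces a series whose $k$th
term is a posterior moment of $k$ latent points. After the kernel is replaced by a polynomial, the
terms are expanded over multigraphs by Wick's formula. The low orders are then bounded through a
tail estimate for the overlap of two posterior samples, and the high orders by counting.

Two later papers reach the exponent $3/4$ within more general results. Huang and Li \cite{HL26}
develop the same series for kernels with a cusp or a vanishing derivative at zero; their classes
include the smooth kernels with $K'(0)\ne0$ and $K-K(0)$ odd. Luo \cite{Luo26} finds the detection
boundary for dense polynomial kernels of bounded degree, using a graph expansion of cumulants,
higher-order integration by parts on the sphere, and an entropy comparison. Together with
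polynomial approximation, this gives another route to the lower bound. Testing at the critical
scale, which we do not consider, is studied in \cite{LL26,MW26}.

\paragraph{Proof techniques}
The proof below has no series, no sum over graphs, no change of measure and no replacement of the
model by a polynomial one. The only posterior moments it needs are those of $\xi$ and $\xi^2$.

Its ingredients have precedents. Bounding the divergence by the conditional law of one edge given
the others is the approach of Brennan, Bresler and Nagaraj \cite{BBN20}. The insight that the
posterior must be analyzed, and the target estimate $\|\E[\xi\mid A]\|_2\lesssim1/d$, are due to
\cite{MWX26}. Du, Mao, Sun, Wu and Xu \cite{DMSWX26b} close a self-bounding inequality for
posterior moments of sparse step-function RGGs; theirs comes from a cavity recurrence over a family
of spherical harmonics. Integration by parts against a density is the classical device behind
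Stein's method and the Schwinger--Dyson equations, and its spherical form is used for RGGs in
\cite{Luo26}. What we add is that a single first-order integration by parts \emph{under the
posterior} gives an inequality that closes on the matrix $\E[X\mid A]$ alone.

\section{Proof outline}

This section is informal and is not used later.

\paragraph{Predicting one edge.}
By the chain rule, $\KL(P\|Q)\lesssim n^2\|\E[K(\xi)-p\mid\Am]\|_2^2$, so we want this norm to be
$o(1/n)$. The Taylor remainder of $K$ after the quadratic term has size $d^{-3/2}$, which is
already $o(1/n)$. This leaves the conditional means of $\xi$ and $\xi^2-1/d$.

\paragraph{Integrating by parts.}
Move $x_1$ along the sphere toward $x_2$, and let $Z$ be the resulting derivative of the
log-likelihood of $\Am$. Integration by parts gives
\[
(d-1)\,\E[\xi\mid\Am]=\E[Z\mid\Am],\qquad d\,\E[\xi^2-1/d\mid\Am]=\E[\xi Z\mid\Am].
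\]
The variable $Z$ is a sum of $n-2$ uncorrelated terms of size $d^{-1/2}$. So the conditional mean
of $\xi^2-1/d$ is $O(\sqrt n/d^2)$, which is $o(1/n)$ exactly when $d\gg n^{3/4}$. For $\xi$
itself, the same reasoning is too weak by a factor $\sqrt d$.

\paragraph{Analyzing the posterior.}
To gain this factor, note that the main term of $Z$ is $(BX)_{12}$, where $B$ is a centered and
rescaled adjacency matrix. Since $B$ is observed, it can be taken out of the posterior expectation.
For $M=\E[X\mid A]$ this gives, roughly,
\[
d\,M\approx B+BM
\]
off the diagonal. As $\op{B}\lesssim\sqrt n\ll d$, the entries of $M$ have size $1/d$ and those of
$BM$ have size $\sqrt n/d$. Hence the conditional mean of $\xi$ given $\Am$ is also
$O(\sqrt n/d^2)$.

\section{Counting signed triangles}\label{sec:triangles}

Let $\bar A_{ij}=A_{ij}-p$ for $i\neq j$ and $\bar A_{ii}=0$. The signed triangle count of
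\cite{BDER16} is\footnote{If $p$ is subtracted on the diagonal too, the trace changes by
$-3p\tr(\bar A^2)-np^3$. Edges are pairwise independent under both $P$ and $Q$, so this term has
the same mean under both laws and variance $O(n^2)$. The proof is unaffected.}
\[
T=\frac16\tr(\bar A^3)=\sum_{i<j<k}\bar A_{ij}\bar A_{jk}\bar A_{ki}.
\]
The variance calculation below is the usual one \cite{BDER16,MWX26}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By passing to subsequences, we may assume that $d\to\infty$ or that $d$ is fixed. Put
$\eta=\E[\bar A_{13}\bar A_{23}\mid x_1,x_2]$.

Suppose that $d\to\infty$. Write $K(t)=p+at+h(t)$ with $a=d\,\E[\xi K(\xi)]$, so that $p+a\xi$ is
the orthogonal projection of $K(\xi)$ onto the span of $1$ and $\xi$. Taylor's theorem and
\eqref{eq:moments} give
\[
a=K'(0)+O(d^{-1/2}),\qquad \|h(\xi)\|_2\le\|K(\xi)-K(0)-K'(0)\xi\|_2\lesssim d^{-1}.
\]
By rotation invariance, $\E[x_3h(X_{i3})\mid x_i]=\E[\xi h(\xi)]\,x_i=0$ for $i=1,2$. The cross
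terms in $\eta$ therefore vanish, and by Cauchy--Schwarz,
\[
\eta=\frac{a^2\xi}{d}+\E[h(X_{13})h(X_{23})\mid x_1,x_2]=\frac{a^2\xi}{d}+O(d^{-2})
\]
uniformly in $x_1,x_2$. Since $\E|K(\xi)-p|\lesssim d^{-1/2}$, we obtain
\[
\E_PT=\binom n3\E[(K(\xi)-p)\eta]=\binom n3\Big(\frac{a^3}{d^2}+O(d^{-5/2})\Big),
\qquad \E\eta^2\lesssim d^{-3}.
\]

Disjoint triangles contribute independent terms to $T$. If two triangles share exactly one vertex,
their terms are independent given its position, and their conditional means are constant by
rotation invariance, so they are uncorrelated. If they share exactly one edge, their covariance is
at most $\E[\bar A_{12}^2\eta^2]\le\E\eta^2$. Thus $\Var_PT\lesssim n^3+n^4/d^3$, while $\E_QT=0$
and $\Var_QT\le n^3$. Consider the test that picks the model whose mean is nearer to $T$. Since
$K'(0)\neq0$, Chebyshev's inequality bounds its errors, for large $d$, by a constant times
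\[
\frac{n^3+n^4/d^3}{n^6/d^4}=\frac{d^4}{n^3}+\frac d{n^2}\to0.
\]

For fixed $d\ge2$ we use signed $4$-cycles, as in \cite[Section 2.1]{MWX26}. The sum over all
$4$-cycles of the product of $\bar A$ along the cycle has mean $0$ under $Q$ and mean
$3\binom n4\E\eta^2$ under $P$. Here $\E\eta^2>0$, because $\eta$ is continuous in $(x_1,x_2)$ and
equals $\Var K(\xi)>0$ at $x_1=x_2$. Vertex-disjoint cycles are independent, so both variances are
$O(n^7)$, and Chebyshev's inequality applies again.
\end{proof}

\section{Detection lower bound}\label{sec:lower}

In this section $K$ is any $C^3$ kernel bounded away from $0$ and $1$.

\subsection{Analysis of the posterior mean}

\begin{proposition}\label{prop:posterior}
There is a constant $C_0$ such that for $d\ge C_0\sqrt n$,
\[
\|\E[\xi\mid\Am]\|_2+\|\E[\xi^2-1/d\mid\Am]\|_2\lesssim\frac{\sqrt n}{d^2}+\frac1{d^{3/2}}
\qquad\text{and}\qquad
\|\E[\xi\mid A]\|_2\lesssim\frac1d.
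\]
\end{proposition}

For $b\in\{0,1\}$, define the score of an edge by
\[
s(b,t)=\frac{\partial}{\partial t}\log\big[K(t)^b(1-K(t))^{1-b}\big]
=\frac{K'(t)\,(b-K(t))}{K(t)(1-K(t))}.
\]
It is bounded and Lipschitz in $t$. For $k\ge3$, let
\[
U_k=\iprod{x_2-\xi x_1}{x_k}=X_{2k}-\xi X_{1k},\qquad\text{and set}\qquad
Z=\sum_{k\ge3}s(A_{1k},X_{1k})\,U_k .
\]
Finally, let $B$ be the symmetric matrix with zero diagonal and off-diagonal entries
\[
B_{ij}=s(A_{ij},0)=\beta\,(A_{ij}-K(0)),\qquad \beta=\frac{K'(0)}{K(0)(1-K(0))}.
\]
The proof of the proposition rests on three lemmas.

\begin{lemma}[Integration by parts]\label{lem:ibp}
We have
\begin{align}
(d-1)\,\E[\xi\mid A]&=\E[Z+(1-\xi^2)s(A_{12},\xi)\mid A],\label{eq:ibp-full}\\
(d-1)\,\E[\xi\mid\Am]&=\E[Z\mid\Am],\label{eq:ibp-linear}\\
\E[d\xi^2-1\mid\Am]&=\E[\xi Z\mid\Am].\label{eq:ibp-quadratic}
\end{align}
\end{lemma}

\begin{proof}
Condition on $A$ and $x_2,\dots,x_n$. Relative to the uniform measure, $x_1$ then has density
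proportional to
\[
w=\prod_{k\ge2}K(X_{1k})^{A_{1k}}(1-K(X_{1k}))^{1-A_{1k}}.
\]
As a function of $x_1\in S^{d-1}$, the linear function $\xi$ has spherical gradient $x_2-\xi x_1$
and spherical Laplacian $-(d-1)\xi$. Let $D$ denote differentiation in $x_1$ along this gradient.
Green's identity gives
\[
(d-1)\int\xi f\,dx_1=\int Df\,dx_1\qquad\text{for all }f\in C^1(S^{d-1}).
\]
We have $D\xi=1-\xi^2$ and $DX_{1k}=U_k$ for $k\ge3$, so $Dw=(Z+(1-\xi^2)s(A_{12},\xi))\,w$. Take
$f=g(\xi)w$ for a polynomial $g$, normalize, and average over $x_2,\dots,x_n$ given $A$. The result
is
\begin{equation}\label{eq:stein}
\E\big[(d-1)\xi g(\xi)-(1-\xi^2)g'(\xi)\bigm|A\big]
=\E\big[g(\xi)\big(Z+(1-\xi^2)s(A_{12},\xi)\big)\bigm|A\big].
\end{equation}
The choice $g=1$ is \eqref{eq:ibp-full}. Now take the conditional expectation of \eqref{eq:stein}
given $\Am$. The term containing $s(A_{12},\xi)$ disappears, because $A_{12}$ has mean $K(\xi)$
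given $\Am$ and all the latent points. The choices $g=1$ and $g(t)=t$ give \eqref{eq:ibp-linear}
and \eqref{eq:ibp-quadratic}.
\end{proof}

\begin{lemma}[Second moments]\label{lem:Z}
There is a deterministic number $\mu=O(n/d)$ such that
\[
\|\xi Z\|_2\lesssim\frac{\sqrt n}{d}\qquad\text{and}\qquad
\|Z-(BX)_{12}+\mu\xi\|_2\lesssim\frac{\sqrt n}{d}.
\]
\end{lemma}

\begin{proof}
Condition on $x_1,x_2$. The pairs $(x_k,A_{1k})$, $k\ge3$, are then i.i.d., and each
$(A_{1k},X_{1k})$ has the unconditional law of $(A_{12},\xi)$. Given also $(A_{1k},X_{1k})$, the
component of $x_k$ in $x_1^\perp$ is uniform on a centered sphere of radius at most one. Now $U_k$
is the inner product of this component with $x_2-\xi x_1$, a vector in $x_1^\perp$ of length at
most one. So $U_k$ has conditional mean zero and conditional variance at most $1/(d-1)$. Hence, for
every bounded measurable $\varphi$,
\begin{equation}\label{eq:orthogonal}
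\E\bigg[\Big(\sum_{k\ge3}\varphi(A_{1k},X_{1k})U_k\Big)^2\biggm|x_1,x_2\bigg]
\le\frac n{d-1}\,\E\,\varphi(A_{12},\xi)^2 .
\end{equation}
Taking $\varphi=s$, multiplying by $\xi^2$ and averaging proves the first bound. Taking
$\varphi(b,t)=s(b,t)-s(b,0)=O(|t|)$ shows that $Z$ is within $O(\sqrt n/d)$ in $L^2$ of
\[
\sum_{k\ge3}B_{1k}U_k=(BX)_{12}-\xi Y,\qquad\text{where }Y=\sum_{k\ge3}B_{1k}X_{1k}.
\]
Given $x_1,x_2$, the variable $Y$ is a sum of $n-2$ independent copies of $B_{12}\xi$. Each has
mean $\beta\,\E[(K(\xi)-K(0))\xi]=O(1/d)$ and second moment $O(1/d)$. Thus $\mu=\E Y$ is $O(n/d)$,
and $\E[\xi^2(Y-\mu)^2]\lesssim n/d^2$. The second bound follows.
\end{proof}

\begin{lemma}[Operator norm]\label{lem:norm}
If $d\ge\sqrt n$, then $\op B\le C\sqrt n$ with probability at least $1-2e^{-n}$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the $n\times d$ matrix with rows $x_i$. Write $B=\beta(N+K'(0)X+R)$, where $N$ and
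$R$ are symmetric with zero diagonal, $N_{ij}=A_{ij}-K(X_{ij})$, and $|R_{ij}|\lesssim X_{ij}^2$.
Since $X=\Phi\Phi^\top-I$ and $\op\Phi\ge1$, we have $\op X\le\op\Phi^2$. Also,
\[
\op R\le\max_i\sum_j|R_{ij}|\lesssim\max_i|\Phi x_i|^2\le\op\Phi^2.
\]
Therefore $\op B\lesssim\op N+\op\Phi^2$.

Both norms are bounded by the standard net argument \cite[Section 4.4]{Ver18}. Let $W$ be a random
$k\times\ell$ matrix with $\E e^{\lambda u^\top Wv}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$
and all unit vectors $u,v$. The two unit spheres have $1/4$-nets of sizes at most $9^k$ and
$9^\ell$, and $\op W$ is at most twice the maximum of $u^\top Wv$ over these nets. So
\[
\Prob\big[\op W>6\sigma\sqrt{k+\ell}\,\big]\le9^{k+\ell}e^{-9(k+\ell)/2}\le e^{-(k+\ell)}.
\]
For $W=N$ we may take $\sigma=1$, by Hoeffding's lemma conditionally on the latent points. For
$W=\Phi$ we may take $\sigma=d^{-1/2}$, by \eqref{eq:moments}. With probability at least
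$1-2e^{-n}$, this gives $\op N\lesssim\sqrt n$ and $\op\Phi^2\lesssim1+n/d\lesssim\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:posterior}]
Assume $d\ge\sqrt n$, and put
\[
M=\E[X\mid A],\qquad m=\|M_{12}\|_2,\qquad z=\|\E[Z\mid A]\|_2,\qquad
\varepsilon=\frac{\sqrt n}d+\frac1{\sqrt d}.
\]
We bound each of the finite numbers $m$ and $z$ in terms of the other. Since $s$ is bounded,
\eqref{eq:ibp-full} gives
\begin{equation}\label{eq:m-by-z}
m\lesssim\frac{1+z}d.
\end{equation}
Since $B$ is a function of $A$, we have $\E[BX\mid A]=BM$. So Lemma~\ref{lem:Z} and Jensen's
inequality give
\[
z\le\|(BM)_{12}\|_2+|\mu|\,m+C\sqrt n/d,\qquad\text{where }|\mu|\lesssim n/d\le\sqrt n.
\]
The vertices are exchangeable and $M$ has zero diagonal, so
\[
\E\,(BM)_{12}^2\le\frac{\E\Fnorm{BM}^2}{n(n-1)}
\le\frac{\E\big[\op B^2\Fnorm M^2\big]}{n(n-1)}
=\E\big[\op B^2M_{12}^2\big].
\]
The event of Lemma~\ref{lem:norm} contributes $O(nm^2)$ to the last expectation. On its complement
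we use $\op B\lesssim n$, Cauchy--Schwarz and $\E M_{12}^4\le\E\xi^4\lesssim d^{-2}$, and get a
contribution $O(n^2e^{-n/2}/d)=O(1/d)$. Altogether,
\begin{equation}\label{eq:z-by-m}
z\lesssim\sqrt n\,m+\varepsilon .
\end{equation}

Substituting \eqref{eq:m-by-z} into \eqref{eq:z-by-m} yields
$z\le C_1(\sqrt n/d)\,z+C_1\varepsilon$ for some $C_1\ge1$. Take $C_0=2C_1$. For $d\ge C_0\sqrt n$
we conclude that $z\le2C_1\varepsilon\lesssim1$, and then $m\lesssim1/d$ by \eqref{eq:m-by-z}.
Finally, \eqref{eq:ibp-linear}, \eqref{eq:ibp-quadratic}, Jensen's inequality and
Lemma~\ref{lem:Z} give
\[
\|\E[\xi\mid\Am]\|_2\le\frac z{d-1}\lesssim\frac\varepsilon d,\qquad
\|\E[\xi^2-1/d\mid\Am]\|_2\le\frac{\|\xi Z\|_2}d\lesssim\frac\varepsilon d.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}

\subsubsection{Step 1: Reduction to one edge}

Order the pairs of vertices arbitrarily, and let $q_e$ be the conditional probability that $A_e=1$
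given the indicators of the pairs before $e$. By the chain rule and the inequality
$\log y\le y-1$,
\[
\KL(P\|Q)=\sum_e\E\,\KL\big(\Bern(q_e)\,\|\,\Bern(p)\big)\le\sum_e\frac{\E(q_e-p)^2}{p(1-p)}.
\]
By Jensen's inequality, $\E(q_e-p)^2$ can only increase if we condition on all pairs other than
$e$. After this change all terms are equal by symmetry. Since
$\E[A_{12}\mid\Am]=\E[K(\xi)\mid\Am]$ and $p$ is bounded away from $0$ and $1$,
\begin{equation}\label{eq:one-edge}
\KL(P\|Q)\lesssim n^2\,\|\E[K(\xi)-p\mid\Am]\|_2^2 .
\end{equation}

\subsubsection{Step 2: Finishing up}

Taylor's theorem gives $K(t)=K(0)+K'(0)t+\frac12K''(0)t^2+\rho(t)$ with $|\rho(t)|\lesssim|t|^3$.
Evaluating at $\xi$ and subtracting the mean,
\[
K(\xi)-p=K'(0)\,\xi+\tfrac12K''(0)\,(\xi^2-1/d)+\big(\rho(\xi)-\E\rho(\xi)\big).
\]
The last term has $L^2$ norm $O(d^{-3/2})$ by \eqref{eq:moments}, and
Proposition~\ref{prop:posterior} bounds the conditional means of the other two. So for
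$d\ge C_0\sqrt n$, \eqref{eq:one-edge} gives
\[
\KL(P\|Q)\lesssim n^2\Big(\frac{\sqrt n}{d^2}+\frac1{d^{3/2}}\Big)^2
\lesssim\frac{n^3}{d^4}+\frac{n^2}{d^3}.
\]
This proves Theorem~\ref{thm:kl}.\qed

\subsection{Proofs of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:mmse}}

If $d\gg n^{3/4}$, then Theorem~\ref{thm:kl} applies for large $n$ and both terms in its bound tend
to zero. Pinsker's inequality $2\,\TV(P,Q)^2\le\KL(P\|Q)$ gives Theorem~\ref{thm:main}(a).

For the corollary, the optimal estimator is $\E[X\mid A]$. Its mean squared error is
$n(n-1)(1/d-\|\E[\xi\mid A]\|_2^2)$, whereas $\E\Fnorm X^2=n(n-1)/d$. The second bound of
Proposition~\ref{prop:posterior} completes the proof.\qed

\end{document}
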